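\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}

\title{Synchronized Traveling Salesmen in Trees: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the synchronized traveling salesman problem of Pap and Varny\'u, each of $k$ agents makes a closed tour of all $n$ nodes of a graph in $T$ time units, and no two agents may meet in a node or on an edge. We give a short proof of their bound $T/k\ge 4$ for every tree other than $K_1$, $K_2$ and $K_{1,3}$. The original statement lists no exceptions, but the bound is false for these three trees. The proof divides time into rounds and adds two counting inequalities.

We also shorten the proofs of two companion results. If $T=2n-2$ and the tree is not a star on at most five nodes, then $T/k\ge 5$. In a 3-edge-connected 3-regular graph one can achieve $T=2n$ with $k=n/2$, and Petersen's theorem is the only result on matchings needed for this.
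\end{abstract}

\section{Introduction}

This paper aims at a simple explanation of why salesmen who share a tree need, with three small exceptions, at least four time units per salesman.

Our starting point is the work of Pap and Varny\'u \cite{PV}, who introduced the synchronized traveling salesman problem by analogy with the dynamic flows of Ford and Fulkerson \cite{FF}. Their main bound for trees, \cite[Theorem 1]{PV}, is $T/k\ge 4$, where $k$ is the number of agents and $T$ is the time horizon. (All our references to statements and proofs in \cite{PV} are to the arXiv version.) We know of no other proof of it. A related question, in which time is unlimited and agents may swap places along an edge, is studied by Gra\v{s}i\v{c}, Mouron, \v{S}uba\v{s}i\'c, Taranenko and Vojkovi\'c \cite{span}.

The proof in \cite{PV} examines the star at the end of a longest path, and the hard case is a star with two leaves. There it shows that at most two visits to the star are in progress at any time. Adding up the lengths of the visits gives $T/k\ge 3.5$. To reach 4, it analyzes the ways in which a visit of minimum length can overlap with others, hands out tokens by three rules, including transfers between nested visits, and checks the final balance for three types of agents.

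We keep the end star, a variant of the visits, and the observation that few visits can be in progress at once. These ideas are due to Pap and Varny\'u, and we prove what we need about them. The new step is to cut time wherever the traffic of the star turns from outgoing to incoming. Each cut costs two time units, and at most two agents come or go between consecutive cuts. This yields the constant 4 directly, with no analysis of overlap patterns and no tokens.

Section \ref{sec:trees} contains this proof and shows that $K_1$, $K_2$ and $K_{1,3}$ have to be excluded, so the bound is proved for every tree for which it is true. The last two sections are not needed for it. They treat the other two bounds on $T/k$ in \cite{PV}: the one for shortest tours in trees, where the stars on at most five nodes are excluded, and the one for 3-edge-connected 3-regular graphs.

\section{Problem Setting}

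We use the model and the terminology of \cite{PV}. Let $G=(V,E)$ be a simple graph on $n$ nodes, and let $k,T$ be positive integers. Tours are closed, so we take time units modulo $T$, and intervals of time are cyclic.

\begin{defn}
A {\bf tour} with {\bf time horizon} $T$ is a surjective map $a:\mathbb{Z}_T\to V$ such that $a(t)$ and $a(t+1)$ are adjacent or equal for every $t$. In the latter case the tour {\bf parks}. An {\bf agency} consists of $k$ tours $a_1,\dots,a_k$ with the same time horizon, one for each {\bf agent}.
\end{defn}

\begin{defn}
Two agents {\bf crash} if they are in the same node at the same time, or if they traverse an edge in opposite directions in the same step. An agency without a crash is {\bf feasible}. Its {\bf strength} is $\alpha:=\max\{n/k,\,T/n\}$.
\end{defn}

In a tree, a tour traverses every edge in both directions. Hence $T\ge 2n-2$, and each agent spends at least $\deg(x)$ time units in a node $x$. For a feasible agency in a tree this gives
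\begin{equation}\label{eq:deg}
T\ge k\deg(x)\qquad\text{for every } x\in V.
\end{equation}
In a path we have $k=1$, since agents cannot pass each other. By a {\bf star} we mean $K_{1,d}$ with $d\ge 0$, so $K_1$ and $K_2$ are stars.

\section{Trees}\label{sec:trees}

\begin{thm}\label{thm:main}
Let $G$ be a tree other than $K_1$, $K_2$ and $K_{1,3}$. Then every feasible agency in $G$ satisfies $T/k\ge 4$.
\end{thm}

For the next two claims, fix a feasible agency in a tree that is not a star. Let $w,u,v$ be the three nodes preceding the last node of a longest path, in this order. The neighbors of $v$ other than $u$ are leaves. Let $Z$ be their set, and put $m:=|Z|$ and $U:=Z\cup\{u,v\}$. Every agent leaves $U$ at some time, because $w\notin U$, and the only way into or out of $U$ is through $u$.

\begin{defn}
Consider a maximal time interval that an agent spends in $U$, and suppose that it includes a visit to $Z$. The first time unit of this interval at which the agent is in $v$ is called an {\bf entry}, and the last one an {\bf exit}. The interval from the entry to the exit is a {\bf stay}.
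\end{defn}

Just before an entry and just after an exit, the agent is in $u$. All entries and exits are distinct time units, since $v$ holds one agent at a time and every stay includes a visit to $Z$.

\begin{claim}\label{cl:gap}
If $e$ is an exit, then neither $e+1$ nor $e+2$ is an entry.
\end{claim}

\noindent{\bf Proof of Claim \ref{cl:gap}.}
The exiting agent is in $v$ at time $e$ and in $u$ at time $e+1$. An agent entering at $e+1$ would crash with it on the edge $uv$. An agent entering at $e+2$ is in $u$ at time $e+1$, so it is the exiting agent itself. But then it is back in $v$ without having left $U$, and $e$ was not an exit. \qed

\medskip

In their cyclic order, the entries and exits form maximal runs of entries, alternating with maximal runs of exits.

\begin{defn}
A {\bf round} is the time interval from the beginning of a run of entries to the end of the following run of exits. An agent {\bf takes part} in a round if it has an entry or an exit in it.
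\end{defn}

\begin{claim}\label{cl:cap}
At most $m$ agents take part in a round.
\end{claim}

\noindent{\bf Proof of Claim \ref{cl:cap}.}
Let $s$ be the last entry of the round, made by agent $i$. This agent is in $u$ at time $s-1$, and it remains in $\{u,v\}$ up to a time $t$ at which it steps from $v$ to a leaf $z\in Z$.

Let $j$ be any other agent taking part. The entries of the round precede its exits, so $j$ has a stay that begins before $s$ and ends after $s$. Thus $j$ is in $U-u$ at time $s-1$. Between times $s-1$ and $t$ it cannot step from $v$ to $u$, since $i$ would be in $u$ before that step and in $u$ or $v$ after it. So at time $t$, when $i$ occupies $v$, agent $j$ is in $Z$. It is not in $z$, where it would crash with $i$ whether it parked or moved. Hence the agents taking part, apart from $i$, occupy distinct nodes of $Z-z$ at time $t$. \qed

\medskip

\noindent{\bf Proof of Theorem \ref{thm:main}.}
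By (\ref{eq:deg}) we may assume that all degrees are at most 3. The only star left to consider is the path $K_{1,2}$, where $k=1$ and $T\ge 4$. So let $G$ not be a star. Then the claims apply, with $m\in\{1,2\}$.

Let $r$ be the number of rounds. Every agent takes part in some round, and we let $k_1$ be the number of those who take part in exactly one. By Claim \ref{cl:cap},
\begin{equation}\label{eq:rounds}
mr\ \ge\ k_1+2(k-k_1)\ =\ 2k-k_1 .
\end{equation}
By Claim \ref{cl:gap}, each round is followed by two time units that belong to no round. Within the rounds, every agent is in $v$ at least twice, at an entry and at an exit. An agent that takes part in only one round visits all $m$ leaves between its first entry and its last exit in that round, so it is in $v$ at least $m+1$ times there. Therefore
\begin{equation}\label{eq:time}
T\ \ge\ 2r+2k+(m-1)k_1 .
\end{equation}
If $m=1$, then (\ref{eq:rounds}) gives $r\ge k$. If $m=2$, it gives $2r+k_1\ge 2k$. In both cases (\ref{eq:time}) yields $T\ge 4k$. \qed

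\medskip

We recover the bound on the strength from \cite[Corollary 1]{PV}.

\begin{cor}\label{cor:alpha}
Every feasible agency in a tree with $n\ge 2$ has $\alpha\ge 2$.
\end{cor}

\noindent{\bf Proof of Corollary \ref{cor:alpha}.}
As $\alpha^2\ge (n/k)(T/n)=T/k$, Theorem \ref{thm:main} leaves only $K_2$ and $K_{1,3}$. In $K_2$ we have $n/k=2$. In $K_{1,3}$, either $k\le 2$ and $n/k\ge 2$, or $k\ge 3$ and $T/n\ge 9/4$ by (\ref{eq:deg}). \qed

\medskip

\noindent{\bf Example 1.}
The three exceptions in Theorem \ref{thm:main} are necessary. A single agent tours $K_1$ with $T=1$, and $K_2$ with $T=2$. In $K_{1,3}$, with center $c$ and leaves $x_1,x_2,x_3$, the following agency has $T/k=3$:
\[
\begin{array}{c|cccccc}
t      & 0   & 1   & 2   & 3   & 4   & 5\\ \hline
a_1(t) & c   & x_1 & c   & x_2 & c   & x_3\\
a_2(t) & x_2 & c   & x_3 & c   & x_1 & c
\end{array}
\]
More generally, in $K_{1,d}$ with $d\ge 3$, take the tour $c,x_1,c,x_2,\dots,c,x_d$ and its copy delayed by 3. At any time one agent is in the center and the other is in a leaf. The tour makes its two traversals of an edge in consecutive steps, and $3\not\equiv\pm1\pmod{2d}$, so there is no crash on an edge either. This feasible agency has $T=2d$ and $k=2$.

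For $d=4$ we get equality in Theorem \ref{thm:main}. Arbitrarily large trees with equality are given in \cite[Example 1]{PV}.

\section{Trees with $T=2n-2$}

The next result is \cite[Theorem 2]{PV}, with the small stars excluded. Claim \ref{cl:gap} lets us replace the token counts of the original proof by a look at three consecutive entries.

\begin{thm}\label{thm:short}
Let $G$ be a tree that is not a star on at most five nodes. Then every feasible agency in $G$ with $T=2n-2$ satisfies $T/k\ge 5$.
\end{thm}

\noindent{\bf Proof of Theorem \ref{thm:short}.}
By (\ref{eq:deg}) we may assume that all degrees are at most 4. Then $G$ is not a star, and we use the notation of Section \ref{sec:trees}, with $m\le 3$. Each tour traverses every edge exactly twice and never parks. So each agent has a single stay $[s,s+2m]$, in which it alternates between $v$ and the $m$ leaves. List the entries as a periodic sequence of integers $\dots<s_1<s_2<\cdots$, with $s_{i+k}=s_i+T$.

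Suppose that $s$ and $s+d$ are entries, where $d>0$. Then $d\notin\{2,4,\dots,2m\}$, since for these $d$ the agent that entered at $s$ is back in $v$ at time $s+d$. Also $d\notin\{2m+1,2m+2\}$, by Claim \ref{cl:gap}. Finally, $d\ne 1$ if $m\le 2$. Otherwise the second agent moves to a leaf while the first one returns from a leaf. These leaves must differ, so $m=2$, and in the next step the agents crash on the edge leading to the second agent's leaf. The values of $d$ that remain are
\[
\begin{array}{ll}
d\ge 5 & \text{if } m=1,\\
d=3 \text{ or } d\ge 7 & \text{if } m=2,\\
d\in\{1,3,5\} \text{ or } d\ge 9 & \text{if } m=3.
\end{array}
\]
In each line, a listed value that is a sum of two listed values is at least 10. Thus $s_{i+2}-s_i\ge 10$ for every $i$, and summing over $i=1,\dots,k$ gives $2T\ge 10k$. \qed

\medskip

The stars $K_{1,d}$ with $1\le d\le 4$ do violate this bound: take one agent for $d\le 2$, and Example 1 for $d=3,4$.

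\section{3-edge-connected 3-regular graphs}

\begin{thm}[Pap, Varny\'u {\cite[Theorem 4]{PV}}]\label{thm:cubic}
Every 3-edge-connected 3-regular graph $G$ has a feasible agency with $T=2n$ and $k=n/2$, and hence with $T/k=4$ and $\alpha=2$.
\end{thm}

The tour and the delays below are those of \cite{PV}. We simplify the estimate of the time horizon. The original estimate sorts the cycles of a 2-factor into four classes, and takes this 2-factor from the theorem of Boyd, Iwata and Takazawa \cite{BIT} on 2-factors that meet all cuts of size 3 and 4. We use one inequality, which holds as soon as the 2-factor has no triangle. Such a 2-factor comes from Petersen's theorem by the standard device of shrinking triangles.

\begin{thm}[Petersen \cite{Pet}]\label{thm:pet}
Every bridgeless 3-regular graph, parallel edges allowed, has a perfect matching.
\end{thm}

\begin{claim}\label{cl:tri}
The graph $G$ of Theorem \ref{thm:cubic} has a perfect matching $M$ such that $G-M$ contains no triangle.
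\end{claim}

\noindent{\bf Proof of Claim \ref{cl:tri}.}
If two triangles meet, then they share an edge, and at most two edges leave their four nodes. In this case $G=K_4$, and any perfect matching will do. Otherwise shrink every triangle to a node. The resulting graph is bridgeless and 3-regular, so it has a perfect matching by Theorem \ref{thm:pet}. In $G$ this matching covers exactly one node of each triangle, and we add the edge joining the other two. \qed

\medskip

\noindent{\bf Proof of Theorem \ref{thm:cubic}.}
With $M$ from Claim \ref{cl:tri}, the graph $G-M$ consists of disjoint cycles of length at least 4, say $q$ of them. Choose a set $N\subseteq M$ of $q-1$ edges that connects these cycles. Call a node {\bf free} if it is not covered by $N$, and let $f_C$ be the number of free nodes of the cycle $C$.

Orient each cycle, replace each edge of $N$ by two opposite arcs, and take an Euler tour of this digraph. It passes through every free node once, and through every other node twice. For each cycle $C$ choose a multiple $\tau_C$ of 4 with $f_C\le\tau_C\le 4f_C$. Add parking so that the tour spends between 1 and 4 consecutive time units in each free node, and $\tau_C$ time units in the free nodes of $C$ altogether. The time horizon is
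\[
T=4(q-1)+\sum_C\tau_C .
\]

We show that the $T/4$ copies of this tour with delays $0,4,\dots,T-4$ form a feasible agency. A crash would require the tour to be in the same node, or to traverse the same edge, at two distinct times congruent modulo 4. This does not happen in a free node or on a cycle edge. Let $xy\in N$. This edge is a bridge of the subgraph being toured, so the tour spends a single interval $[t+1,t+b]$ on the side of $x$. Here $b\equiv 2\pmod 4$: the node $x$ contributes 2, the two ends of any other edge of $N$ on this side contribute 4, and the free nodes of a cycle $C$ contribute $\tau_C$. The tour is in $x$ at times $t+1$ and $t+b$, and it starts along $xy$ at times $t$ and $t+b$. Neither pair is congruent modulo 4, and the same argument applies to $y$.

It remains to achieve $T=2n$. The largest choice, $\tau_C=4f_C$, gives $T=4n-4|N|\ge 2n$. The smallest choice satisfies
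\[
\tau_C=4\lceil f_C/4\rceil\ \le\ 2|C|-4 .
\]
Indeed, for $|C|\ge 6$ this follows from $f_C\le |C|$. For $|C|\in\{4,5\}$ it follows from $f_C\le 4$, as a 5-cycle with five free nodes would be the only cycle, whereas $n$ is even. So the smallest choice gives $T\le 4(q-1)+2n-4q<2n$. Raising the numbers $\tau_C$ by 4, one at a time, we reach $T=2n$, which is a multiple of 4. The agency then has $n/2$ agents. \qed

\end{document}
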